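# How Many Digits Does Encrypted Formation Control Need? Sharp Worst-Case and Smoothed Bounds for Triangulated Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can evaluate a formation controller under homomorphic encryption once the signals have been rounded to a fixed number of significant digits. For the distance-based controller of Marcantoni, Jayawardhana, Perez Chaher and Bunte, sufficiently many digits are known to give local stability. We determine how many, up to an additive constant, for minimally rigid triangulated formations of $n$ single integrators in the plane with uniformly bounded degrees and uniformly nondegenerate triangles. One digit suffices for the distance errors. For the relative positions, $\log_{10}n+O(1)$ digits give local exponential stability at every orientation. If the target positions are perturbed independently within discs of a small fixed radius, then $\frac12\log_{10}(n\log n)+O(1)$ digits suffice with high probability. Perturbations of a Z-shaped strip of equilateral triangles show that both bounds are sharp, however many digits are spent on the distance errors.

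## I. Introduction

Encrypted control lets an untrusted computing facility process sensor data that it cannot read. The facility works with integers, so the data must be quantized, and the precision of the quantizer fixes the size of the plaintext space. Building on [2], Marcantoni et al. [1] combine fully homomorphic encryption with a mixed uniform-logarithmic quantizer (MULQ), which keeps the leading digits of each relative position and each distance error. They prove that a minimally and infinitesimally rigid formation is locally asymptotically stable when enough digits are kept. They also suggest that the digits are needed for the distance errors, and that one digit is safe for the relative positions. We ask how many digits each signal needs as the number $n$ of agents grows.

Several related imperfections are understood. Logarithmic or binary quantization of the distance errors preserves local convergence when directions are exact [3]. So does turning the whole input of each agent by less than a right angle [4, Remark 1]. Disagreement between neighbors about a distance sets the formation in motion [5]. Rounding a relative position has another effect: it turns the force of each *edge* by its own angle. The target remains an equilibrium, but the forces are no longer central, as with the odd springs of [6].

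The closest estimate for this situation that we know is the Lyapunov inequality of [1]. It requires the number $\sigma$ of digits to satisfy $10^\sigma\ge c\|z\|^2/\lambda_{\min}(RR^T)$, where $z$ collects the relative positions and $R$ is the rigidity matrix. For a long straight strip of triangles, $\|z\|^2$ has order $n$ and bending gives $\lambda_{\min}=O(n^{-4})$. This amounts to at least $5\log_{10}n-O(1)$ digits.

We obtain three results for planar, minimally rigid, triangulated formations with bounded degrees and uniformly nondegenerate triangles.

1. One digit in the distance errors and $\log_{10}n+O(1)$ digits in the relative positions give local exponential stability at every orientation.
2. After a small random perturbation of any such target, $\frac12\log_{10}(n\log n)+O(1)$ digits in the relative positions suffice with probability at least $1-n^{-3}$. Only the target is random. The controller is the deterministic one of [1].
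3. Both bounds are sharp up to an additive constant, and extra digits in the distance errors cannot lower them.

The roles of the two signals are therefore the reverse of those suggested in [1].

The random model follows smoothed analysis [7]. The gain from $n$ to $\sqrt{n\log n}$ parallels the probabilistic rounding error bounds of Higham and Mary [8], although here nothing is assumed about the rounding errors and there is a matching lower bound. We also borrow parallel redrawings from rigidity theory [9], corrected test functions from homogenization [10], tree partitions from [11], the index obstruction to stability from [12], and the second-moment method for mixtures from statistics [13].

Section II fixes the model. Section III studies the formation whose edges have the rounded directions. Section IV proves the upper and lower bounds, Section V gives two examples, and Section VI concludes.

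## II. Preliminaries

We write $\log$ for the base 10 logarithm, $J$ for the rotation by $\pi/2$, and $x\times y=(Jx)^Ty$.

### A. Encrypted formation control with MULQ

For an integer $\sigma\ge1$, the MULQ is
$$Q_\sigma(x)=\frac{\lceil S(x)x\rfloor}{S(x)},\qquad S(x)=10^{\sigma-\lfloor\log|x|\rfloor-1},\qquad Q_\sigma(0)=0,$$
where $\lceil\cdot\rfloor$ rounds half away from zero. It acts on vectors componentwise. It is odd, and by [1],
$$|Q_\sigma(x)-x|\le5\epsilon|x|,\qquad \epsilon:=10^{-\sigma}.\tag{1}$$

Let $p_i\in\mathbb R^2$ be the position of agent $i$. For an edge $k=(a,b)$, let $z_k=p_a-p_b$ and $e_k=|z_k|^2-d_k^2$, where $d_k$ is the target length. Let $B$ be the incidence matrix, $\bar B=B\otimes I_2$, $D_z=\operatorname{diag}(z_k)$ and $R=D_z^T\bar B^T$. With correct decryption, the closed loop of [1] is
$$\dot p=-\bar B\,D_{Q_\sigma(z)}\,Q_{\sigma_e}(e).\tag{2}$$
Here $\sigma$ digits are kept in the relative positions and $\sigma_e$ in the distance errors. The server multiplies mantissas, so a plaintext space of order $10^{\sigma+\sigma_e}$ holds its results. The exponents are handled separately, as in [1].

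Solutions are understood in the sense of Filippov. Since the quantizer is not rotation invariant, the orientation of the target matters.

**Definition II.1.** We say that $\sigma$ digits *stabilize* a target if, for every $\sigma_e\ge1$, every rotated copy of the target has a neighborhood from which all solutions satisfy $\|e(t)\|\le M\exp(-\nu t)\|e(0)\|$ for some $M,\nu>0$.

We say that $\sigma$ digits *fail* if, at some rotated copy and for every $\sigma_e\ge1$, the equilibrium $e=0$ is not locally asymptotically stable. That is, for some $\varepsilon>0$ there are solutions starting arbitrarily near that copy for which $\|e(t)\|$ exceeds $\varepsilon$ or does not tend to zero.

### B. Triangulated formations and their perturbations

Start with one edge, the *root*. Repeatedly choose an edge $k=(a,b)$ that has not been chosen before, and add an agent $i$ with the two edges $k'=(a,i)$ and $k''=(i,b)$. We call the result, with $n\ge3$ agents, a *triangulated formation*. Every triangulated polygon arises in this way.

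Declaring $k'$ and $k''$ the children of $k$ makes the $2n-3$ edges the nodes of a binary tree $\mathcal T$. We write $\hat k$ for the parent of $k$, and call the connections of $\mathcal T$ *links*.

The formation is *$\gamma$-regular* if its degrees are at most $1/\gamma$, its edge lengths lie in $[\gamma,1/\gamma]$, and all angles of its triangles are at least $\gamma$. It is then minimally and infinitesimally rigid.

Fix $\gamma$, and fix $0<\eta\le1/10$ so small that moving each agent by at most $\eta$ leaves every $\gamma$-regular formation $\gamma/2$-regular. Throughout, $p^0$ is $\gamma$-regular and the target $p$ satisfies $|p_i-p_i^0|\le\eta$. We call $p$ a *random perturbation* of $p^0$ if the vectors $p_i-p_i^0$ are independent and uniform in the disc of radius $\eta$.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\gamma$ and $\eta$ and may change from line to line. Since degrees are bounded, two edges with a common agent are at distance at most $C$ in $\mathcal T$.

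## III. Parallel Redrawing of a Quantized Formation

### A. Coherent errors

Let $q_k$ be vectors with $|q_k-z_k|\le c$. Put $s_{\rm root}=1$, and define the other scales by
$$s_kq_k=s_{k'}q_{k'}+s_{k''}q_{k''}.$$
This gives
$$\frac{s_{k'}}{s_k}=\frac{q_k\times q_{k''}}{q_{k'}\times q_{k''}}>0,\tag{3}$$
and similarly for $k''$. There is a configuration $\tilde p$, unique up to translation, with $\tilde p_a-\tilde p_b=s_kq_k$ for every edge $k=(a,b)$. We call it the *redrawing*.

Let $\mathcal H$ be the three-dimensional space of maps $H(x)=gx+y$, with slope $g\in\mathbb R$ and $y\in\mathbb R^2$. For $k=(a,b)$ put
$$x_k=p_a^0,\qquad |H|_k^2=g^2+|H(x_k)|^2,\qquad H_k(x)=\tilde p_a+s_k(x-p_a).$$
The norms $|\cdot|_k$ are deterministic, and $|H(x)|^2\le|H|_k^2(1+|x-x_k|^2)$. For the children of $k$,
$$\begin{aligned}(H_{k'}-H_k)(x)&=(s_{k'}-s_k)(x-p_a),\\ (H_{k''}-H_k)(x)&=(s_{k''}-s_k)(x-p_i)+s_kz_{k'}-s_{k'}q_{k'}.\end{aligned}\tag{4}$$

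**Definition III.1.** The pair $(p,q)$ is *$\kappa$-coherent* if $|q_k-z_k|\le\kappa$ for all $k$, and if for every descending path $k_0,\dots,k_r$ in $\mathcal T$ there are $\pi_1,\dots,\pi_r\in\mathcal H$ with
$$H_{k_r}-H_{k_0}=\sum_j\pi_j,\qquad\sum_j|\pi_j|_{k_j}^2\le\kappa^2 .$$

If $\kappa\sqrt n\le c$, comparing slopes along paths from the root gives $|s_k-1|\le1/2$. Then, by (4),
$$|H_k-H_{\hat k}|_k\le C\kappa,\qquad |H_k(p_i)-\tilde p_i|\le C\kappa\quad\text{for both agents }i\text{ of }k.\tag{5}$$

The next lemma says that coherent noncentral forces do almost the same work as central ones. Put
$$W_I^2=\sum_{k,l\in I}\big(1+|x_k-x_l|^2\big),\qquad I\subseteq\mathcal T.$$

**Lemma III.2.** *Let $(p,q)$ be $\kappa$-coherent with $\kappa\sqrt n\le c$, and let $\beta_k\ge0$ satisfy $\|\beta\|\le\kappa$. Given $\tau_k\in\mathbb R$ and $h_k\in\mathbb R^2$, put $\phi_k=\tau_kq_k+\beta_kh_k$ and $f=\bar B\phi$. Then for all $v\in\mathbb R^{2n}$ and $\mu>W_{\mathcal T}^{-2}$,*
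$$|v^Tf-(Rv)^T\tau|\le C\kappa\sqrt n\,\big(\|Rv\|^2+\mu\|v\|^2\big)^{1/2}\big(\|\tau\|^2+\|h\|^2+\|f\|^2/\mu\big)^{1/2}.\tag{6}$$
*Moreover, $\|v\|\le CW_{\mathcal T}\|Rv\|$ whenever $v\perp\ker R$.*

**Proof.** For $k=(a,b)$, define the rotation $\omega_k$ and the torque $t_k$ by
$$v_a-v_b=(Rv)_kz_k/|z_k|^2+\omega_kJz_k,\qquad t_k=z_k\times\phi_k.$$
Then
$$v^Tf=(Rv)^T\tau+\sum_k\omega_kt_k+O\big(\kappa\|Rv\|(\|\tau\|+\|h\|)\big),$$
so we must bound $\sum\omega_kt_k$.

Let $w_k$ be the norm of $Rv$ on the triangle containing $k$ and $\hat k$, with $w_{\rm root}=|(Rv)_{\rm root}|$. For $I\subseteq\mathcal T$, put $t(I)=\sum_{k\in I}t_k$ and
$$A_I^2=\sum_{k=(a,b)\in I}\Big(\tau_k^2+|h_k|^2+\frac{|f_a|^2+|f_b|^2}{\mu}\Big),\qquad E_I^2=\sum_{k=(a,b)\in I}\big(w_k^2+\mu|v_a|^2+\mu|v_b|^2\big).$$

*Step 1: a hierarchy of clusters.* Consider a connected set $I\subseteq\mathcal T$ with $|I|\ge2$ and at most three links to its complement. Since $\mathcal T$ has maximum degree three, cutting a link at a centroid of $I$ leaves two parts of size at most $\frac34|I|$. At most one part has four outgoing links. The subtree spanned by these four links has two branch nodes, and a cut between them leaves three outgoing links on each side.

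Starting from $\mathcal T$ and repeating, we obtain a hierarchy of connected *clusters* that ends in singletons. Each cluster has at most three children and at most three outgoing links. Let $\hat I$ denote the parent of $I$.

For a function $y$ on a cluster $I$, let $y_I$ be its value at the top node of $I$. Telescoping gives
$$\sum_{k\in I}y_kt_k=y_I\,t(I)+\sum_{I'\subsetneq I}(y_{I'}-y_{\hat I'})\,t(I'),\tag{7}$$
where the last sum runs over clusters. If $X_I^2$ and $Y_I^2$ are nonnegative additive set functions, then Cauchy–Schwarz in each generation and the geometric decay of sizes give
$$\sum_{I'\subseteq I}|I'|^{1/2}X_{I'}Y_{I'}\le C|I|^{1/2}X_IY_I.\tag{8}$$
Call a cluster *small* if it is a singleton or $\mu W_I^2\le1$. Subclusters of small clusters are small, and $\mathcal T$ is not small.

*Step 2: torques of small clusters.* We show by induction that, for a suitable constant $K$,
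$$|t(I)|\le K\kappa A_I\qquad\text{for every small }I.\tag{9}$$
For singletons this is immediate. Otherwise, mark the top of $I$, the nodes of $I$ with a child outside $I$, and their lowest common ancestors. The paths from the top to the marks split into a bounded number of link-disjoint descending paths between marks.

Define $G_k\in\mathcal H$ for $k\in I$ as follows. At the marks, $G_k=H_k$. Along each of these paths, use the increments $\pi_j$ of Definition III.1. Elsewhere, $G_k=G_{\hat k}$. Then
$$\sum_{k\in I\setminus\{\rm top\}}|G_k-G_{\hat k}|_k^2\le C\kappa^2.\tag{10}$$
Let $g_k$ be the slope of $G_k$. For each agent $i$ incident to $I$, choose an edge $k(i)\in I$ at $i$ and put $u_i=G_{k(i)}(p_i)$. Call $i$ *inner* if all its edges lie in $I$. We have three estimates.

(i) For $k=(a,b)\in I$, the edges $k(a)$ and $k(b)$ are within distance $C$ of $k$. By (10), $u_a-u_b=g_kz_k+r_k$ with $\sum_{k\in I}|r_k|^2\le C\kappa^2$.

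(ii) If $i$ is not inner, then $k(i)$ is within distance $C$ of a mark. There are thus at most $C$ such agents, and by (5) and (10) each satisfies $|u_i-\tilde p_i|\le C\kappa$.

(iii) Expand $G_{k(i)}-H_{\rm top}$ along the path from the top by (10), and expand $H_{k(i)}-H_{\rm top}$ by coherence. With (5), this gives
$$|u_i-\tilde p_i|^2\le C\kappa^2\sum_{l\in I}(1+|x_{k(i)}-x_l|^2).$$
Hence $\sum_i|u_i-\tilde p_i|^2\le C\kappa^2W_I^2\le C\kappa^2/\mu$.

Let $f_i^I$ be the part of $f_i$ due to the edges of $I$. It equals $f_i$ at inner agents and is $O(A_I)$ at the others. By (ii) and (iii),
$$\sum_{k=(a,b)\in I}\big((u_a-u_b)-s_kq_k\big)\times\phi_k=\sum_i(u_i-\tilde p_i)\times f_i^I=O(\kappa A_I).$$
Since $q_k\times\phi_k=\beta_k\,q_k\times h_k$, the terms containing $s_kq_k$ sum to $O(\kappa A_I)$. By (i), therefore,
$$\Big|\sum_{k\in I}g_kt_k\Big|\le C\kappa A_I.$$

Now apply (7) with $y=g$. We have $g_I=s_{\rm top}\ge1/2$, and $|g_{I'}-g_{\hat I'}|$ is at most $|\hat I'|^{1/2}$ times the Euclidean norm of the increments of $g$ in $\hat I'$. The induction hypothesis, (8) and (10) give
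$$\tfrac12|t(I)|\le C\kappa A_I+CK\kappa^2\sqrt n\,A_I.$$
Taking $K=4C$ and $\kappa\sqrt n$ small proves (9).

*Step 3: rotations on the other clusters.* Let $\rho_k(x)=v_a+\omega_kJ(x-p_a)$ for $k=(a,b)$. On a nondegenerate triangle, $v$ is within $Cw_k$ of an infinitesimal rigid motion. Hence
$$|\omega_k-\omega_{\hat k}|+|\rho_k(x_k)-\rho_{\hat k}(x_k)|\le Cw_k.\tag{11}$$
Summing along paths of a cluster $I$ and using Cauchy–Schwarz gives, for each $k\in I$,
$$\sum_{l\in I}\sum_{i\in l}|v_i-\rho_k(p_i)|^2\le CW_I^2\sum_{l\in I}w_l^2.\tag{12}$$
For $I=\mathcal T$, this proves the last assertion of the lemma.

If $I$ is not small, then $1/\mu<W_I^2$, and (12) yields
$$\sum_{l\in I}\sum_{i\in l}|\rho_k(p_i)|^2\le CW_I^2E_I^2.$$
The left side is at least $\omega_k^2$ times the moment of inertia of these $2|I|$ endpoints about their centroid. That moment equals $1/(4|I|)$ times the sum of their squared distances over ordered pairs, so it is at least $cW_I^2/|I|$. Thus
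$$|\omega_k|\le C|I|^{1/2}E_I\qquad(k\in I,\ I\text{ not small}).\tag{13}$$

*Step 4: summation.* The maximal small clusters partition $\mathcal T$. Apply (7) to each of them with $y=\omega$. We obtain a term $\omega_It(I)$ for each maximal small cluster and a term $(\omega_I-\omega_{\hat I})t(I)$ for each other small cluster. By (9), together with (13) in the first case and (11) in the second, each term is at most $C\kappa|\hat I|^{1/2}E_{\hat I}A_{\hat I}$ in modulus. By (8), the total is at most $C\kappa\sqrt n\,E_{\mathcal T}A_{\mathcal T}$, which proves (6). $\square$

### B. Rounding errors of a random perturbation

We use the following averaging fact. Let $\xi$ be uniform in a disc of radius $\eta$, and let $F$ be bounded by $C$ and $C$-Lipschitz. Suppose that the integral of a bounded function $g$ along every segment of the disc parallel to a fixed direction is at most $\delta$ in modulus. Integration by parts on each chord gives
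$$|\mathbb E[F(\xi)g(\xi)]|\le C\delta.\tag{14}$$
On each decade, $Q_\sigma(x)-x$ is a sawtooth of mean zero with a whole number of periods. Its integral over any subinterval of $[-C,C]$ is therefore $O(\epsilon^2)$.

A *local error* of a triangle is a deterministic function of its positions and of the six coordinates $r_1,\dots,r_6$ of $Q_\sigma(z_k)-z_k$ on its sides. We require it to vanish when $r=0$ and to have first and second derivatives bounded by $C$. It thus has the form
$$X=\sum_{\nu=1}^6F_\nu r_\nu+O(\epsilon^2),\tag{15}$$
where the $F_\nu$ are bounded Lipschitz functions of the positions.

**Lemma III.3.** *Let $p$ be a random perturbation of $p^0$, let $q=Q_\sigma(z)$, and suppose $\epsilon\sqrt{n\ln n}\le c$. With probability at least $1-Cn^{-8}$, the pair $(p,q)$ is $C\epsilon\sqrt{\ln n}$-coherent.*

**Proof.** Fix a path $k_0,k_1,\dots$ descending from the root. Let $\mathcal F_j$ be generated by the positions of the agents of $k_0,\dots,k_j$, with $\mathcal F_{-1}$ trivial. Let $X_j$ be a local error of the triangle containing $k_{j-1}$ and $k_j$. It is $\mathcal F_j$-measurable and $O(\epsilon)$.

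Each side of this triangle has an endpoint that is independent of $\mathcal F_{j-2}$. Averaging the terms of (15) over such endpoints by (14) gives $\mathbb E[X_j\mid\mathcal F_{j-2}]=O(\epsilon^2)$.

Let $y_j$ be $\mathcal F_{j-2}$-measurable weights with deterministic bounds $|y_j|\le\bar y_j$. Apply Azuma's inequality to the even and odd indices separately. The conditional means contribute $O(\epsilon^2\sqrt n\|\bar y\|)=O(\epsilon\|\bar y\|)$. Thus, with probability at least $1-4n^{-10}$,
$$\Big|\sum_jy_jX_j\Big|\le C\epsilon\sqrt{\ln n}\,\|\bar y\|.\tag{16}$$
By (3), $\ln(s_{k_j}/s_{k_{j-1}})$ is a local error. Applying (16) to all paths from the root shows that all $s_k$ lie in $[1/2,2]$, except with probability $Cn^{-9}$.

Next fix a subpath $j_0<j\le j_1$ and a nonzero linear functional $\ell$ on $\mathcal H$. Let $\bar y_j$ be the norm of $\ell$ dual to $|\cdot|_{k_j}$. By (4),
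$$\ell(H_{k_j}-H_{k_{j-1}})=s_{k_{j-1}}\bar y_jX_j$$
for a local error $X_j$. On the preceding event, $s_{k_{j-1}}=\min(s_{k_{j-2}},2)+O(\epsilon)$, with $s_{k_{-1}}:=1$, and the minimum is $\mathcal F_{j-2}$-measurable. So (16) gives
$$|\ell(H_{k_{j_1}}-H_{k_{j_0}})|\le C\epsilon\sqrt{\ln n}\,\Big(\sum_{j_0<j\le j_1}\bar y_j^2\Big)^{1/2}.\tag{17}$$

As a function of $\ell$, the last factor is a deterministic Euclidean norm on a three-dimensional space. Imposing (17) on an orthonormal basis therefore gives it for all $\ell$, with a larger constant. The dual of this norm is
$$H\mapsto\min\Big\{\big(\textstyle\sum_j|\pi_j|_{k_j}^2\big)^{1/2}:\ \sum_j\pi_j=H\Big\}.$$
Hence (17) is the condition of Definition III.1 for this subpath. A union bound over the $O(n^2)$ descending paths completes the proof. $\square$

## IV. Number of Digits in Secure Formation Control

### A. Sufficient precision

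The following criterion allows the quantizer to be discontinuous at the target.

**Proposition IV.1.** *Let $(p,q)$ be $\kappa$-coherent, with $\|\beta\|\le\kappa$ and $\kappa\sqrt n\le c$. Suppose that $|Q_\sigma(z_k')-q_k|\le\beta_k$ for all $k$ and all configurations $p'$ near $p$. Then, for every $\sigma_e\ge1$, the error $e$ decays exponentially along all solutions of (2) starting near $p$.*

**Proof.** By (1), every Filippov velocity near $p$ equals $-f=-\bar B\phi$, where
$$\phi_k=(e_k+\delta_k)q_k+\beta_kh_k,\qquad|\delta_k|\le\tfrac12|e_k|,\qquad|h_k|\le\tfrac32|e_k|.\tag{18}$$
Indeed, the right side of (2) has this form, and the set of such velocities is convex, compact and continuous in the state.

Freeze $R$ at the target, and regard $\dot e=-2Rf$ as a linear system with inputs $\delta$ and $h$. Suppose that complex vectors $e,\delta,h$ satisfy $\lambda e=-Rf$ with $\operatorname{Re}\lambda\ge0$. Since $R$ is onto, we can write $e=Rv$ with $v\perp\ker R$. Then $f=-\lambda v+f_0$ with $f_0\in\ker R$. Put
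$$\tau=e+\delta,\qquad\mu=\max(|\lambda|,2W_{\mathcal T}^{-2}),$$
$$U^2=\|e\|^2+|\lambda|\|v\|^2,\qquad A^2=\|\tau\|^2+\|h\|^2+\|f\|^2/\mu.$$

Lemma III.2 extends to complex vectors by taking real and imaginary parts. Its last assertion gives $\|e\|^2+\mu\|v\|^2\le CU^2$. Testing (6) with $f_0$ gives $\|f_0\|\le C\kappa\sqrt n\sqrt\mu\,A$. For small $\kappa\sqrt n$, it follows that $A\le C(U+\|\delta\|+\|h\|)$. Testing (6) with $v$ now gives
$$\big|\lambda\|v\|^2+\|e\|^2+e^*\delta\big|\le C\kappa\sqrt n\,U\,(U+\|\delta\|+\|h\|).$$
Since $\operatorname{Re}\lambda\ge0$, we have $|\lambda\|v\|^2+\|e\|^2|\ge U^2/\sqrt2$. For small $\kappa\sqrt n$ we conclude that $\|e\|\le U\le1.5\|\delta\|+0.1\|h\|$. By Cauchy–Schwarz,
$$\|e\|^2\le0.85\,\big(3\|\delta\|^2+0.1\|h\|^2\big).$$

Taking $\delta=h=0$ shows that the state matrix is Hurwitz. In general, the inequality says that the $H_\infty$ norm from $(\sqrt3\,\delta,\sqrt{0.1}\,h)$ to $e$ is less than one. The bounded real lemma [14] then provides $P\succ0$ such that, in the frozen system,
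$$\frac{d}{dt}e^TPe\le3\|\delta\|^2+0.1\|h\|^2-\|e\|^2.$$
Under (18), the right side is at most $-0.025\|e\|^2$.

In the actual system, the variation of $R$ adds a term bounded by a multiple of $\|p(t)-p\|\,\|e\|^2$. This is absorbed in a small ball about $p$. Finally, $\|\dot p\|\le C\|e\|$, so solutions starting close enough to $p$ never leave that ball. $\square$

**Theorem IV.2.** *Let $p^0$ be a $\gamma$-regular triangulated formation of $n$ agents.*

*(a) If $\sigma\ge\log n+C$, then $\sigma$ digits stabilize $p^0$ and every target $p$ with $\max_i|p_i-p_i^0|\le\eta$.*

*(b) With probability at least $1-n^{-3}$, a random perturbation of $p^0$ is stabilized by $\sigma$ digits for every*
$$\sigma\ge\tfrac12\log(n\ln n)+C.$$

**Proof.** (a) At any orientation take $q=z$, so that all $H_k$ coincide. By (1), Proposition IV.1 applies with $\beta_k=C\epsilon$ and $\kappa=C\epsilon\sqrt n$.

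(b) By (a), we may assume that $n$ is large and consider only the $O(\ln n)$ values of $\sigma$ in the stated range with $\epsilon\ge c/n$. Choose $O(n^4)$ orientations spaced at most $n^{-4}$ apart. The perturbation law is rotation invariant, so Lemma III.3 applies at each of them.

Fix one such orientation and one $\sigma$. Call an edge *critical* if one of its coordinates is within $Cn^{-4}$ of a discontinuity of $Q_\sigma$ of modulus at least $n^{-2}$. There are $O(n\ln n)$ such discontinuities in the relevant range, and the coordinates have bounded densities. So an edge is critical with probability $O(n^{-3}\ln n)$.

Disjoint edges are independent. Four pairwise disjoint critical edges therefore exist with probability $O(n^{-8}\ln^4n)$. If they do not exist, the degree bound leaves at most $C$ critical edges.

By a union bound, with probability at least $1-n^{-3}$, coherence holds and there are at most $C$ critical edges for all chosen orientations and all these $\sigma$.

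Now take an arbitrary orientation. Let $q$ be the rounded vectors at the nearest chosen orientation, rotated along with the formation. Coherence is preserved by this rotation. For a noncritical edge, each coordinate either stays in one quantization cell or stays $O(n^{-2})$. We may thus take $\beta_k=Cn^{-2}$ for noncritical edges and $\beta_k=C\epsilon$ for critical ones. Then $\|\beta\|\le C\epsilon$, and Proposition IV.1 applies with $\kappa=C\epsilon\sqrt{\ln n}$. $\square$

### B. Necessary precision

We first give a test for failure that does not involve $\sigma_e$. Put $\tilde R=D_q^T\bar B^T$, and let $\bar p$ be the centroid of $p$.

**Lemma IV.3.** *Suppose that $Q_\sigma$ is constant near $z$, with value $q$.*

*(a) If $\det(R\tilde R^T)<0$, then $\sigma$ digits fail.*

*(b) If $\max_k|q_k-z_k|\le c$, then $\det(R\tilde R^T)$ has the sign of $\sum_i(p_i-\bar p)^T\tilde p_i$.*

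**Proof.** (a) Fix $\sigma_e$, and let $\mathcal Q$ be $Q_{\sigma_e}$ with its jumps filled in componentwise. The map from positions to errors is a submersion at $p$, so near $p$ the Filippov inclusion is $\dot p\in-\tilde R^T\mathcal Q(e)$. On the slice $p+\tilde R^Ty$ it becomes
$$\dot y\in-\mathcal Q(E(y)),\qquad E(y)=e(p+\tilde R^Ty),\qquad E'(0)=2R\tilde R^T.$$
The map $E$ is a local diffeomorphism. If $e=0$ were locally asymptotically stable at $p$, then so would be $y=0$.

We use two published facts. First, a locally asymptotically stable equilibrium of an upper semicontinuous inclusion with nonempty compact convex values has a smooth positive definite Lyapunov function $V$ that decreases strictly along every admissible velocity [15], [16]. Second, a gradient field has index $+1$ at an isolated critical point that is a local minimum [12], [17].

For small $y\ne0$, both $\nabla V(y)$ and $E(y)$ have positive inner product with $Q_{\sigma_e}(E(y))$. The segment between them avoids zero, so they have the same index at the origin. But the index of $E$ is $\operatorname{sign}\det(R\tilde R^T)=-1$, a contradiction.

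(b) We have $\tilde R=\operatorname{diag}(s_k)^{-1}R(\tilde p)$ with $s_k>0$. Let $Z(p)$ have as its three rows the two unit translations and the rotation $\operatorname{col}(J(p_i-\bar p))$. Put
$$N(p)=\begin{bmatrix}R(p)\\Z(p)\end{bmatrix},\qquad N'=\begin{bmatrix}R(p)\\Z(\tilde p)\end{bmatrix}.$$
The redrawings for the vectors $z+t(q-z)$, $0\le t\le1$, have nondegenerate triangles. So $\det N(p)$ and $\det N(\tilde p)$ are nonzero and have the same sign.

Both $N'N(\tilde p)^T$ and $N'N(p)^T$ are block triangular. Their determinants are, respectively,
$$\det\big(R\,R(\tilde p)^T\big)\det\big(Z(\tilde p)Z(\tilde p)^T\big)\qquad\text{and}\qquad n^2\det(RR^T)\sum_i(p_i-\bar p)^T\tilde p_i.$$
Comparing signs proves the claim. $\square$

For large $n$, let $\mathcal Z_n$ be a strip of $n-2$ unit equilateral triangles in the shape of the letter Z. Its three straight legs have lengths $4L$, $L$ and $4L$ up to $O(1)$, where $L=n/18$. Their unit directions are $u'$, $u$ and $u'$, with $u^Tu'=-1/2$. At each corner, five triangles share an agent. This formation is $1/6$-regular, and any fixed $0<\eta\le1/10$ is admissible.

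**Theorem IV.4.** *(a) If $C\le\sigma\le\log n-C$, then $\sigma$ digits fail for some target obtained by moving each agent of $\mathcal Z_n$ by at most $\eta$.*

*(b) If $1\le\sigma\le\frac12\log(n\ln n)-C$, then $\sigma$ digits fail for a random perturbation of $\mathcal Z_n$ with probability at least $1-C10^{-c\sigma}$.*

**Proof.** By enlarging $C$, we may assume that $\epsilon$ is small and $n$ is large. The idea is to make the redrawing inflate the middle leg, which runs backwards relative to the whole formation.

Number the agents along the strip, and let $T_j$ be the triangle that adds agent $j$. The strip enters and leaves $T_j$ through two sides. We call its third side a *chord*. Let $X_j$ be the logarithm of the ratio of the exit scale to the entry scale. This is a local error. Put $S_j=\sum_{3\le i\le j}X_i$, with $S_1=S_2=0$.

Mark every third chord along one side of the middle leg, leaving a gap of bounded length at each corner. Arrange that there are $2M$ marked chords, where $M\ge cn$. They are disjoint, and each triangle meets at most one of them. Give the first $M$ the sign $\varsigma_k=1$ and the others the sign $\varsigma_k=-1$. Let $M\Theta_j$ be the sum of the signs of the marked chords of $T_3,\dots,T_j$. The profile $\Theta$ vanishes off the middle leg, and on that leg it rises to $1$ and returns to $0$.

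*Step 1: a destabilizing profile.* We claim that $\det(R\tilde R^T)<0$ whenever
$$\max_j|S_j-Y\Theta_j|\le Y/5\quad\text{for some }Y\ge C.\tag{19}$$
With $\Gamma_j=\sum_{i>j}(p_i-\bar p)$, summation by parts gives
$$\sum_i(p_i-\bar p)^T\tilde p_i=\sum_{j<n}(\tilde p_{j+1}-\tilde p_j)^T\Gamma_j.$$
Here $|\Gamma_j|\le Cn^2$ and $\tilde p_{j+1}-\tilde p_j=\exp(S_j)\big(p_{j+1}-p_j+O(\epsilon)\big)$.

The centroid is within $O(1)$ of the center of the middle leg, and there are two agents per unit length. For an agent $j$ of the middle leg at distance $yL$ from the center, $0\le y\le1/2$, we get
$$\Gamma_j=2L^2\Big[\Big(\frac{17}8-\frac{y^2}2\Big)u+8u'\Big]+O(n).$$
The bracket has inner product at most $-15/8$ with $u$, and its norm is at most $7.3$. On this leg, $|p_{j+2}-p_j-u|\le0.2$. The terms $j$ and $j+1$ therefore add up to
$$\exp(S_j)\big[(p_{j+2}-p_j)^T\Gamma_j+O(\epsilon n^2+n)\big]\le-cn^2\exp(S_j).$$
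At least $cn$ disjoint pairs have $\Theta_j\ge1/2$, and outside the straight part of the middle leg $\Theta_j=0$. Under (19), the whole sum is at most
$$Cn^3\exp(Y/5)-cn^3\exp(3Y/10)<0.$$
Lemma IV.3(b) proves the claim. At any fixed orientation, $Q_\sigma$ is almost surely constant near $z$, so (19) then implies failure.

*Step 2: a change of measure.* Rotate the formation so that $u$ has angle $\alpha$, where $|\alpha-\pi/4|\le0.1$. Orient the marked chords along $u$. Both coordinates of each lie in $(0.4,0.98)$, where the quantization step is $\epsilon$. Let $\zeta_k$ be the first coordinate of the marked chord $k$, and put
$$\psi_k^\alpha=\sin(2\pi\zeta_k/\epsilon)-\mathbb E\sin(2\pi\zeta_k/\epsilon).$$
By (14), the subtracted mean is $O(\epsilon)$. The number $b=\sum_j\mathbb E[X_j\psi_k^\alpha]$ is the same for all marked $k$, and only five triangles contribute to it.

To estimate $b$, expand each $X_j$ by (15). Consider a rounding error other than that of $\zeta_k$. Some endpoint of $k$ can be moved horizontally without changing this error. By (14), the corresponding term contributes $O(\epsilon^2)$.

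The error of $\zeta_k$ occurs in just one triangle. By (3), its coefficient $F$ is, up to sign, the second coordinate of the chord divided by twice the area of that triangle. So $F$ has constant sign and $|F|\ge c$. The function $(Q_\sigma(\zeta)-\zeta)\sin(2\pi\zeta/\epsilon)$ has period $\epsilon$ and mean $-\epsilon/2\pi$. Applying (14) to its deviation from the mean gives
$$b=-\frac{\epsilon}{2\pi}\,\mathbb EF+O(\epsilon^2),\qquad\text{so}\qquad|b|\ge c\epsilon.$$

For $0<\theta\le1/2$, let $\mathbb P_\alpha$ be the law whose density with respect to the original law is
$$\Lambda_\alpha=\prod_{k\text{ marked}}\big(1+\theta\operatorname{sign}(b)\,\varsigma_k\psi_k^\alpha\big).$$

On a straight leg, the point reflection in the midpoint of the common side of $T_j$ and $T_{j+1}$ exchanges these triangles. It also exchanges entry with exit. Since $Q_\sigma$ is odd and the perturbation law is symmetric, $\mathbb EX_j+\mathbb EX_{j+1}=0$. Thus $\mathbb ES_j=O(\epsilon)$, and
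$$\mathbb E_\alpha S_j=Y\Theta_j+O(\epsilon),\qquad Y=M\theta|b|\ge c\theta n\epsilon.$$

Under $\mathbb P_\alpha$, the variables $X_j$ are $O(\epsilon)$. They split by residue of $j$ into a bounded number of families, each consisting of independent variables. Hoeffding's maximal inequality gives
$$\mathbb P_\alpha\big(\text{(19) does not hold at orientation }\alpha\big)\le C\exp(-cn\theta^2)\qquad\text{if }\theta n\epsilon\ge C.\tag{20}$$
With $\theta=1/2$, the right side is less than one. This proves (a).

*Step 3: many orientations.* For (b), choose
$$\theta^2=\frac{\ln(1/\epsilon)}{4n},\qquad\text{so that}\qquad\theta n\epsilon=\tfrac12\epsilon\sqrt{n\ln(1/\epsilon)}.$$
Then $\theta\le1/2$. If $\epsilon\ge n^{-1/4}$, we have $\theta n\epsilon\ge n^{1/4}/2$. Otherwise $\theta n\epsilon\ge\frac14\epsilon\sqrt{n\ln n}$. In either case the hypothesis of (b) makes (20) applicable, and its right side is $C\epsilon^c$.

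Choose $\lceil\epsilon^{-1/2}\rceil$ admissible angles at mutual distances at least $c\epsilon^{1/2}$. View all the $\Lambda_\alpha$ as functions of the same unrotated perturbation. For two distinct angles, move one endpoint of $k$ in the direction that leaves $\psi_k^{\alpha'}$ constant. In this direction $\psi_k^\alpha$ oscillates with period $\epsilon/|\sin(\alpha-\alpha')|$. By (14),
$$|\mathbb E[\psi_k^\alpha\psi_k^{\alpha'}]|\le C\epsilon^{1/2}.$$
The marked chords are independent, so
$$\mathbb E\Lambda_\alpha^2\le\exp(n\theta^2)=\epsilon^{-1/4},\qquad\mathbb E[\Lambda_\alpha\Lambda_{\alpha'}]\le\exp\big(C\epsilon^{1/2}\ln(1/\epsilon)\big).$$
The average $\bar\Lambda$ over the chosen angles therefore satisfies $\mathbb E(\bar\Lambda-1)^2\le C\epsilon^{1/4}$.

Let $\mathcal N$ be the event that (19) holds at none of these angles. By (20),
$$\mathbb P(\mathcal N)\le\mathbb E[\bar\Lambda\,\mathbf 1_{\mathcal N}]+\mathbb E|\bar\Lambda-1|\le C\epsilon^c+C\epsilon^{1/8}.$$
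Step 1 now proves (b). $\square$

Let $\sigma^*(p)$ be the least integer such that every $\sigma\ge\sigma^*(p)$ stabilizes $p$. Together, Theorems IV.2 and IV.4 give
$$\max_p\sigma^*(p)=\log n+O(1)$$
over the admissible perturbations of $\mathcal Z_n$. For a random perturbation, they give
$$\sigma^*(p)=\tfrac12\log(n\log n)+O(1)\qquad\text{with probability }1-O(n^{-c}).$$

## V. Examples

One digit in the relative positions can already fail for three agents. Take
$$p_1=(0,0),\qquad p_2=(14,10),\qquad p_3=(30,24).$$
The edge vectors $(14,10)$, $(30,24)$ and $(16,14)$ round to $(10,10)$, $(30,20)$ and $(20,10)$, and $Q_1$ is constant near each of them. In this order,
$$R\tilde R^T=20\begin{bmatrix}24&31&-19\\27&138&42\\-15&38&46\end{bmatrix},\qquad\det(R\tilde R^T)=-2808\cdot20^3.$$
By Lemma IV.3(a), no choice of $\sigma_e$ makes this target locally asymptotically stable.

Exact lattices behave quite differently, which is why Theorem IV.4 needs a perturbation.

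**Proposition V.1.** *Let $p$ be a triangulated formation of unit equilateral triangles, of any size. For all $\sigma,\sigma_e\ge1$, it is locally exponentially stable at all but countably many orientations.*

**Proof.** The edge vectors are $\pm u_1,\pm u_2,\pm u_3$, with $u_3=u_1+u_2$. Outside countably many orientations, $Q_\sigma$ is constant near each of them.

The relative error of rounding is at most $1/3$, so rounding turns a vector by less than $20^\circ$. Hence $Q_\sigma(u_3)$ is a positive combination of $Q_\sigma(u_1)$ and $Q_\sigma(u_2)$. There is therefore a linear map $G$ with $Gz_k=s_kq_k$ and $s_k>0$ for all $k$. If $u,u'$ are equal or adjacent lattice directions, then $u^TGu'>0$, because the angle between $u$ and $Gu'$ is less than $80^\circ$. Every nonzero $x$ lies between two adjacent directions, so $x^TGx>0$.

Near the target, $\dot p=-(I_n\otimes G)R^T\tau$. Here $R$ is evaluated at the target, and $\tau$ is a subgradient of the convex function
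$$V(e)=\sum_ks_k^{-1}\int_0^{e_k}Q_{\sigma_e}(x)\,dx.$$
For almost every $t$,
$$\dot V=-2\tau^TR(p(t))(I_n\otimes G)R^T\tau.$$
This quadratic form is negative definite near the target. By (1), both $V$ and $\|\tau\|^2$ are comparable to $\|e\|^2$. Exponential stability follows as at the end of the proof of Proposition IV.1. $\square$

## VI. Conclusion

For regular triangulated formations in the plane, the precision needed by the encrypted controller of [1] lies in the relative positions. With one digit in the distance errors, the products of mantissas fit in a plaintext space of size $O(n)$ in the worst case, and of size $O(\sqrt{n\log n})$ with high probability after a random perturbation of the target. Both orders are optimal for this controller and quantizer.

The results are local, and we have not estimated the region of attraction or the additive constants. The corresponding smoothed thresholds for redundantly rigid and three-dimensional formations are not addressed here.
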